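# Product and Majorization Inequalities for the Hypergeometric Function of a Matrix Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the hypergeometric function ${}_pF_q^{(\alpha)}$ of a matrix argument, $p\le q+1$, with products of classical hypergeometric functions of the eigenvalues. If the term ratio of the series is positive and either convex or concave on a certain half-line, the function lies between two such products, coefficient by coefficient. If the term ratio is positive and monotone there, the function is Schur-convex or Schur-concave on positive semidefinite matrices. These results hold for every Jack parameter $\alpha>0$, and the same method gives a rigorous stopping criterion for the series.

## 1. Introduction

Eigenvalue distributions in multivariate statistics and random matrix theory are often expressed through the hypergeometric function of a matrix argument [7, 18]. The algorithms of Koev and Edelman [14] sum its series of Jack functions up to any prescribed degree. Much less is known about the size of the function, or of the part of the series that is left out.

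Koev and Edelman point out that this function is scalar-valued, unlike the usual functions $f(X)$ of a matrix. They also note that in general no explicit formula ties it to the classical hypergeometric function $f$ with the same parameters. Yet the two closed forms on which they test their algorithms, $e^{\operatorname{tr}X}$ and $\det(I-X)^{-a}$, both equal $\det f(X)$.

In this paper we ask how the hypergeometric function of a matrix argument compares with $\det f(X)$ in general. The two closed forms turn out to be the cases of equality in a Jensen inequality.

Fix $\alpha>0$ and put $\theta=1/\alpha$. The *content* of the box $(i,j)$ of a partition is $j-1-(i-1)\theta$. The contents that occur in the first $n$ rows form a set
$$\Lambda_n\subset\Omega_n\equiv[-(n-1)\theta,\infty).$$
For a function $g$, let $g_\kappa$ be the product of the values of $g$ at the contents of the boxes of $\kappa$, and likewise for skew shapes. We call
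$$g(z)=\frac{(a_1+z)\cdots(a_p+z)}{(b_1+z)\cdots(b_q+z)}$$
the *term ratio*. It is finite and positive on $\Omega_n$ when, for example, all the parameters exceed $(n-1)\theta$.

Let $C_\kappa^{(\alpha)}$ be the Jack function normalized by $\sum_{\kappa\vdash k}C_\kappa^{(\alpha)}(X)=(\operatorname{tr}X)^k$, and put $D_\kappa=C_\kappa^{(\alpha)}/|\kappa|!$. For a matrix $X$ with eigenvalues $x_1,\ldots,x_n$,
$$F(X)\equiv{}_pF_q^{(\alpha)}(a_{1:p};b_{1:q};X)=\sum_\kappa g_\kappa D_\kappa(X).\tag{1.1}$$
For $n=1$ this is the classical function $f(x)={}_pF_q(a_{1:p};b_{1:q};x)$.

When $p\le q+1$, let $s=\lim_{z\to\infty}g(z)/z$. Thus $s=0$ for $p\le q$ and $s=1$ for $p=q+1$. We also need the function with shifted parameters
$$F^{[d]}(X)\equiv\det(I-sX)^{-d\theta}\;{}_pF_q^{(\alpha)}(a_{1:p}-d\theta;\,b_{1:q}-d\theta;\,X),$$
and its one-variable version $f^{[d]}$. For power series in the eigenvalues, $A\ll B$ means that $B-A$ has nonnegative coefficients.

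Our results, valid for every $\alpha>0$, are as follows.

**(A)** Let $p\le q+1$, and let $g$ be positive and convex on $\Omega_n$. If $X$ and $Y$ have sizes $d$ and $n-d$, then
$$F(X)F(Y)\ll F(X\oplus Y)\ll F(X)F^{[d]}(Y).\tag{1.2}$$
Consequently, for $X$ of size $n$,
$$\det f(X)=\prod_{i=1}^nf(x_i)\ \ll\ F(X)\ \ll\ \prod_{i=1}^nf^{[i-1]}(x_i).\tag{1.3}$$
If $g$ is positive and concave, all these inequalities are reversed (Theorem 4.2). One of the two cases applies to every ${}_0F_q$, ${}_1F_1$ and ${}_2F_1$ whose parameters exceed $(n-1)\theta$.

**(B)** If $g$ is positive and nondecreasing on $\Omega_n$, every homogeneous part of $F$ is Schur-convex on $x_i\ge0$. If $g$ is positive and nonincreasing, every part is Schur-concave (Theorem 4.3). When $g$ is positive, nondecreasing and convex, (A) and (B) together extend Fischer's determinantal inequality to $F$ (Corollary 4.4).

**(C)** Let $p\le q+1$, with $\max_i|x_i|<1$ if $p=q+1$. The parameters and eigenvalues may be complex, provided that no denominator in (1.1) vanishes. Then the series of absolute values, summed by degree, obeys a ratio comparison with a product of $n$ scalar series (Theorem 5.1). This gives a test for convergence of one form for all such $\alpha$, $p$, $q$, which addresses a problem left open in [14].

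The key to (A) and (C) is a property of the branching rule of the Jack functions, read as a Markov chain on partitions. A box added at one level of the chain can be passed on to the higher levels in such a way that *its content is a martingale*.

Section 2 reviews earlier work. In Section 3 we derive the rules for updating the chain, and in Section 4 we prove (A) and (B). We analyze the truncation error in Section 5, give examples in Section 6, and list open problems in Section 7.

## 2. Previous Results

For $\alpha=1$, Gross and Richards [10] expressed $F$ as a determinant of classical functions divided by a Vandermonde determinant. For $\alpha=2$, Butler and Wood [5] gave Laplace approximations to ${}_1F_1$ and ${}_2F_1$.

The closest product bound that we know is the bound on the distribution of the largest eigenvalue of a Wishart matrix by a product of $\chi^2$ distribution functions [18, §9.7]. It concerns one special ${}_1F_1^{(2)}$ and is not a bound on coefficients. Isolated cases of the first inequality in (1.2) can also be obtained from correlation inequalities, when $F$ is one of the Selberg-type integrals of Kaneko [12]. Our proof uses no integral representation, so it is not tied to particular $\alpha$, $p$ or $q$.

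Bagyan and Richards [2] bounded the remainders of the zonal series ($\alpha=2$) for the matrix Bingham and Langevin normalizing constants. Their upper bounds are designed for large dimension and have terms of order $c^k/\sqrt{k!}$. For $n=1$, rigorous bounds in terms of the last computed term are standard [11]. Theorem 5.1 is a bound of that kind for every $n$.

For $\alpha=1$, the Schur-convexity in Theorem 4.3 amounts to a coupling theorem of O'Donnell and Wright [19, Thm. 1.11], proved with the RSK correspondence. The limit $\alpha=\infty$ is Rinott's theorem on the multinomial distribution [20]. We know of no earlier result for other $\alpha$, including the zonal case. The majorization inequalities of McSwiggen and Sahi [17] are of a different type: they compare two normalized Jack functions at the same argument.

Our tools have several sources. Kerov [13] described the addition of one random box to a partition by a partial fraction expansion, and showed that its content has mean zero; see also Fulman [9]. Random updates of interlacing arrays were studied by Borodin and Petrov [4]. Aigner and Frieden [1] and Frieden and Schreier-Aigner [8] constructed insertion rules for Macdonald polynomials from Lagrange interpolation.

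The rules in Section 3.2 are of this kind, and we claim no novelty for their existence. We prove them because we need their explicit form and the first moment in (3.11). The residue computation in Section 3.3 is in the spirit of the discrete loop equations of [3].

## 3. Our Approach

Let $\mathcal P_n$ be the set of partitions with at most $n$ parts. We write $\kappa^{(i)}$ and $\kappa_{(i)}$ for $\kappa$ with its $i$th part increased and decreased by one. For $\mu\in\mathcal P_{n-1}$ and $\kappa\in\mathcal P_n$, the notation $\mu\prec\kappa$ means $\kappa_1\ge\mu_1\ge\kappa_2\ge\cdots\ge\mu_{n-1}\ge\kappa_n$. Put $\mu_n=0$ and
$$u_i=\kappa_i-(i-1)\theta,\qquad v_i=\mu_i-(i-1)\theta,\qquad 1\le i\le n.$$
Then $u_i$ is the content of the box $\kappa^{(i)}/\kappa$, and $\mu\prec\kappa$ reads
$$u_j\ge v_j>v_j-\theta\ge u_{j+1},\qquad 1\le j<n.\tag{3.1}$$
Denote
$$U(z)=\prod_{i=1}^n(z-u_i),\qquad V(z)=\prod_{j=1}^{n-1}(z-v_j),\qquad V_r(z)=\frac{V(z)}{z-v_r}.$$

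The branching rule [15, §VI.10], [21] has the form
$$D_\kappa(x_{1:n})=\sum_{\mu\prec\kappa}D_\mu(x_{1:n-1})\,x_n^{|\kappa/\mu|}\,w(\mu,\kappa),\qquad w(\mu,\kappa)>0.\tag{3.2}$$
In all sums below, terms containing $w$ at a pair that does not interlace are omitted. Since $\sum_\kappa D_\kappa(X)=e^{\operatorname{tr}X}$ and the $D_\mu$ are linearly independent,
$$\sum_{\kappa:\ |\kappa/\mu|=l}l!\,w(\mu,\kappa)=1\tag{3.3}$$
for every $\mu$ and $l$. Choosing $\kappa$ with these probabilities will be called *adding a random strip of size $l$* to $\mu$.

### 3.1. Updating the Coefficients $w(\mu,\kappa)$

**Lemma 3.1.** *For $\mu\prec\kappa$ we have $w(\mu,\kappa)=Z_\mu W(\mu,\kappa)$, where $Z_\mu>0$ does not depend on $\kappa$, and*
$$W(\mu,\kappa)=\frac{\prod_{i<j\le n}(u_i-u_j)}{\prod_{i\le n}\Gamma(u_i-v_n+1)}\prod_{i\le j<n}\frac{\Gamma(u_i-v_j+\theta)}{\Gamma(u_i-v_j+1)}\prod_{j<i\le n}\frac{\Gamma(v_j-u_i)}{\Gamma(v_j-u_i+1-\theta)}.$$

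*Proof.* We use two facts from [15, §VI.10]. First, the monic Jack function equals $H_\kappa D_\kappa$, where $H_\kappa$ is the product of $\mathrm{arm}+\theta\,\mathrm{leg}+1$ over the boxes of $\kappa$. Second, its branching coefficient $\psi$ is the product of $b_\mu/b_\kappa$ over the boxes of $\mu$ whose column does not meet $\kappa/\mu$. Here
$$b=\frac{\mathrm{arm}+\theta\,\mathrm{leg}+\theta}{\mathrm{arm}+\theta\,\mathrm{leg}+1},$$
with arm and leg measured in the indicated partition. Grouping the boxes that lie in row $i$ and have leg $j-i$ gives
$$H_\kappa=\prod_{i\le n}\Gamma(u_i-v_n+1)\prod_{i<j\le n}\frac{\Gamma(u_i-u_j+1-\theta)}{\Gamma(u_i-u_j+1)},$$
$$\psi=\prod_{i\le j<n}\frac{\Gamma(v_i-v_j+1)}{\Gamma(v_i-v_j+\theta)}\,\frac{\Gamma(v_i-u_{j+1})}{\Gamma(v_i-u_{j+1}+1-\theta)}\,\frac{\Gamma(u_i-v_j+\theta)}{\Gamma(u_i-v_j+1)}\,\frac{\Gamma(u_i-u_{j+1}+1-\theta)}{\Gamma(u_i-u_{j+1})}.$$
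The lemma follows from $w(\mu,\kappa)=\psi H_\mu/H_\kappa$. ∎

By (3.3), $w(\mu,\mu)=1$. With $\delta_i=\kappa_i-\mu_i$ and the ordinary Pochhammer symbol, we therefore have
$$w(\mu,\kappa)=\frac{W(\mu,\kappa)}{W(\mu,\mu)}=\prod_{i<j\le n}\frac{u_i-u_j}{v_i-v_j}\ \prod_{i=1}^n\frac{\prod_{j<n}(v_i-v_j+\theta)_{\delta_i}}{\prod_{j\le n}(v_i-v_j+1)_{\delta_i}}.\tag{3.4}$$

Put $\bar v=v_r+1-\theta$. Whenever both pairs on the left interlace, Lemma 3.1 also gives
$$\frac{W(\mu,\kappa^{(i)})}{W(\mu,\kappa)}=\frac{V(u_i+\theta)}{(u_i+1-v_n)V(u_i+1)}\prod_{j\ne i}\frac{u_i+1-u_j}{u_i-u_j},\tag{3.5}$$
$$\frac{W(\mu^{(r)},\kappa)}{W(\mu,\kappa)}=\frac{U(v_r)}{U(\bar v)},\tag{3.6}$$
$$\frac{W(\mu^{(r)},\kappa^{(i)})}{W(\mu,\kappa)}=\frac{V_r(u_i+\theta)}{(u_i+1-v_n)V_r(u_i+1)}\prod_{j\ne i}\frac{(u_i+1-u_j)(v_r-u_j)}{(u_i-u_j)(\bar v-u_j)}.\tag{3.7}$$
In (3.7) the factor of $W$ that depends on $u_i-v_r$ does not change.

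### 3.2. Updating a Random Strip

The first update makes a random strip one box longer. For $\mu\prec\kappa$ define $\xi_i=\xi_i(\mu,\kappa)$ by
$$\frac{V(z+\theta)}{U(z)}=\sum_{i=1}^n\frac{\xi_i}{z-u_i},\qquad\text{that is,}\qquad \xi_i=\frac{V(u_i+\theta)}{U'(u_i)}.\tag{3.8}$$
For $\kappa=\mu$ these are Kerov's transition probabilities.

**Lemma 3.2.** *We have $\xi_i\ge0$, and $\xi_i=0$ unless $\mu\prec\kappa^{(i)}$. For $\mu\prec\lambda$,*
$$\sum_iw(\mu,\lambda_{(i)})\,\xi_i(\mu,\lambda_{(i)})=|\lambda/\mu|\,w(\mu,\lambda).\tag{3.9}$$

*Proof.* By (3.1), $U'(u_i)$ has sign $(-1)^{i-1}$. So does $V(u_i+\theta)$, unless $\kappa_i=\mu_{i-1}$, in which case it vanishes.

Let $\bar u_j=\lambda_j-(j-1)\theta$. By (3.5), the $i$th term on the left of (3.9) is
$$w(\mu,\lambda)\,\frac{\prod_{j\le n}(\bar u_i-v_j)}{\prod_{j\ne i}(\bar u_i-\bar u_j)}.$$
The $i$th term is omitted exactly when $\lambda_i=\mu_i$, and then this expression is zero. The fractions are the residues of $\prod_{j\le n}(z-v_j)/(z-\bar u_j)$. They add up to $\sum_j(\bar u_j-v_j)=|\lambda/\mu|$. ∎

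The second update keeps the size of the strip and adds a box to $\mu$. Let $\mu\prec\kappa$ and $\mu^{(r)}\in\mathcal P_{n-1}$. Define
$$\eta_i^r=\frac{V_r(u_i+\theta)}{U'(u_i)},\qquad \rho_i^r=\rho_i^r(\mu,\kappa)=\frac{V_r(u_i+\theta)}{V_r(v_r+\theta)}\prod_{j\ne i}\frac{v_r-u_j}{u_i-u_j}.$$
Since $\mu^{(r)}$ is a partition, $V_r(v_r+\theta)$ is nonzero, with sign $(-1)^{r-1}$. By (3.1), the factor $u_i+\theta-v_j$ is positive for $j\ge i$ and nonpositive for $j<i$. Since also $\deg V_r=n-2$, we get
$$\eta_i^r\ge0\ \ (i\le r),\qquad \eta_i^r\le0\ \ (i>r),\qquad \sum_i\eta_i^r=0.\tag{3.10}$$

**Lemma 3.3.** *We have $\rho_i^r\ge0$, and $\rho_i^r=0$ unless $\mu^{(r)}\prec\kappa^{(i)}$. Moreover,*
$$\sum_i\rho_i^r=1,\qquad \sum_i\rho_i^r\,u_i=v_r.\tag{3.11}$$
*For $\mu^{(r)}\prec\lambda$,*
$$\sum_iw(\mu,\lambda_{(i)})\,\rho_i^r(\mu,\lambda_{(i)})=w(\mu^{(r)},\lambda).\tag{3.12}$$
*Finally,*
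$$\frac{Z_{\mu^{(r)}}}{Z_\mu}=\frac{(\bar v-v_n)V_r(\bar v)}{V_r(v_r+\theta)}.\tag{3.13}$$

*Proof.* When it is nonzero, $\prod_{j\ne i}(v_r-u_j)$ has sign $(-1)^{r-1}$ for $i\le r$ and $(-1)^r$ for $i>r$. With (3.10), this gives $\rho_i^r\ge0$.

The relation $\mu^{(r)}\prec\kappa^{(i)}$ can fail in two ways. If $i\ne r$ and $\kappa_r=\mu_r$, the factor $v_r-u_r$ vanishes. If $i\ne r+1$ and $\kappa_i=\mu_{i-1}$, then $V_r(u_i+\theta)=0$.

The identities (3.11) are the Lagrange interpolation formula with nodes $u_1,\ldots,u_n$, evaluated at $z=v_r$. We apply it to $V_r(z+\theta)$ and $zV_r(z+\theta)$, both of degree less than $n$.

For (3.12), let $K(z)=(z-v_n)V_r(z)$, and let $\bar u_j$ be as above. By (3.7),
$$W(\mu,\lambda_{(i)})\,\rho_i^r(\mu,\lambda_{(i)})=W(\mu^{(r)},\lambda)\,\frac{K(\bar u_i)}{V_r(v_r+\theta)}\prod_{j\ne i}\frac{\bar v-\bar u_j}{\bar u_i-\bar u_j}$$
whenever $\mu\prec\lambda_{(i)}$. Otherwise the right side is zero. Indeed, either $i\ne r$ and $\lambda_i=\mu_i$, so that $K(\bar u_i)=0$; or $i\ne r+1$ and $\lambda_{r+1}=\mu_r+1$, so that $\bar u_{r+1}=\bar v$.

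Since $\deg K=n-1$, Lagrange interpolation shows that the left side of (3.12) equals
$$Z_\mu\,\frac{K(\bar v)}{V_r(v_r+\theta)}\,W(\mu^{(r)},\lambda).$$
The two sides of (3.12) are thus proportional as functions of $\lambda$. By (3.3) and (3.11), each sums to $1/l!$ over the $\lambda$ with $|\lambda/\mu^{(r)}|=l$. Hence they are equal, and (3.13) follows. ∎

### 3.3. Exchanging Two Updates

In a chain $\nu\prec\mu\prec\kappa$ with $\nu\in\mathcal P_{n-2}$, we may lengthen either strip. If we lengthen $\kappa/\mu$, row $i$ of $\kappa$ grows with probability $\xi_i=\xi_i(\mu,\kappa)$. If we lengthen $\mu/\nu$ and pass the new box on, it grows with probability
$$\tilde\xi_i=\sum_{r:\ \nu\prec\mu^{(r)}}\xi_r(\nu,\mu)\,\rho_i^r(\mu,\kappa).$$

We now compare the two. Fix $\nu$ and $\kappa$, call $\mu$ *intermediate* if $\nu\prec\mu\prec\kappa$, and put $M_\mu=w(\nu,\mu)w(\mu,\kappa)$.

**Lemma 3.4.** *There are numbers $\phi_r(\mu)\ge0$, equal to zero unless both $\mu$ and $\mu^{(r)}$ are intermediate, such that for every intermediate $\mu$ and every $i$,*
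$$M_\mu(\xi_i-\tilde\xi_i)=\sum_{r=1}^{n-1}\big(\phi_r(\mu)-\phi_r(\mu_{(r)})\big)\frac{V_r(u_i+\theta)}{U'(u_i)}.\tag{3.14}$$

*Proof.* Let $N(z)=\prod_{j\le n-2}\big(z-\nu_j+(j-1)\theta\big)$, and consider
$$\Phi_\mu(z)=M_\mu\,\frac{U(z)N(z+\theta)}{V(z)V(z+\theta)},$$
which tends to $M_\mu$ at infinity.

The denominator has a double zero only when $\mu_j=\mu_{j+1}$ for some $j\le n-2$. Then $\kappa_{j+1}=\nu_j=\mu_j$, and both factors of the numerator vanish at that point. So all poles are simple. The point $v_r$ is a pole only if $\mu_r<\kappa_r$ and $\mu_r<\nu_{r-1}$, that is, only if $\mu^{(r)}$ is intermediate. The point $v_r-\theta$ is a pole only if $\mu_r>\kappa_{r+1}$ and $\mu_r>\nu_r$, that is, only if $\mu_{(r)}$ is intermediate. (Here $\nu_0=\infty$ and $\nu_{n-1}=0$.)

When $\mu$ and $\mu^{(r)}$ are intermediate, define
$$\phi_r(\mu)=-\operatorname*{Res}_{z=v_r}\Phi_\mu=-M_\mu\,\frac{U(v_r)N(v_r+\theta)}{\theta V_r(v_r)V_r(v_r+\theta)}=-M_\mu\,\xi_r(\nu,\mu)\,\frac{U(v_r)}{\theta V_r(v_r+\theta)}.$$
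This is nonnegative, because $U(v_r)$ has sign $(-1)^r$.

Apply (3.5) to the pair $(\nu,\mu)$, and (3.6) and (3.13) to the pair $(\mu,\kappa)$. The factor $\bar v-v_n=v_r+1+(n-2)\theta$ cancels, and we get
$$\frac{M_{\mu^{(r)}}}{M_\mu}=\frac{V_r(v_r+1)\,V_r(\bar v)}{V_r(v_r)\,V_r(v_r+\theta)}\cdot\frac{U(v_r)\,N(v_r+\theta)}{U(\bar v)\,N(v_r+1)}.$$
Therefore
$$\operatorname*{Res}_{z=\bar v}\Phi_{\mu^{(r)}}=-M_{\mu^{(r)}}\frac{U(\bar v)N(v_r+1)}{\theta V_r(\bar v)V_r(v_r+1)}=\phi_r(\mu).$$
All the residues of $\Phi_\mu$ are now known, and
$$\Phi_\mu(z)=M_\mu+\sum_r\left(\frac{\phi_r(\mu_{(r)})}{z-v_r+\theta}-\frac{\phi_r(\mu)}{z-v_r}\right).\tag{3.15}$$

Next, a comparison of residues gives
$$\sum_i\frac{\rho_i^r}{z-u_i}=\frac1{z-v_r}\left(1-\frac{U(v_r)V_r(z+\theta)}{V_r(v_r+\theta)U(z)}\right).$$
(If $v_r=u_r$, both sides equal $1/(z-v_r)$.) Multiply by $M_\mu\xi_r(\nu,\mu)$, sum over $r$, and use (3.8) for the pair $(\nu,\mu)$:
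$$M_\mu\sum_i\frac{\tilde\xi_i}{z-u_i}=M_\mu\frac{N(z+\theta)}{V(z)}+\sum_r\frac{\theta\,\phi_r(\mu)}{z-v_r}\,\frac{V_r(z+\theta)}{U(z)}.$$
The first term on the right is $\Phi_\mu(z)V(z+\theta)/U(z)$. After substituting (3.15), the right side becomes
$$M_\mu\frac{V(z+\theta)}{U(z)}+\sum_r\big(\phi_r(\mu_{(r)})-\phi_r(\mu)\big)\frac{V_r(z+\theta)}{U(z)}.$$
Taking residues at $u_i$ yields (3.14). ∎

## 4. Inequalities for ${}_pF_q^{(\alpha)}(a_{1:p};b_{1:q};X)$

### 4.1. The Case of a Block Diagonal Argument

For the moment, let $g$ be any nonnegative function on $\Lambda_n$, and define $F$ by the series in (1.1). Let $1\le d\le n$, $\nu\in\mathcal P_d$, and $\mathbf k=(k_{d+1},\ldots,k_n)$. Adding random strips of sizes $k_{d+1},\ldots,k_n$ in turn produces a Markov chain
$$\nu=\kappa^d\prec\kappa^{d+1}\prec\cdots\prec\kappa^n.$$
Put $A_\nu(\mathbf k)=\mathbb E\,g_{\kappa^n}$. If $X$ has size $d$ and $Y$ has eigenvalues $y_{d+1},\ldots,y_n$, repeated use of (3.2) gives, in multi-index notation,
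$$F(X\oplus Y)=\sum_{\nu\in\mathcal P_d}D_\nu(X)\sum_{\mathbf k}A_\nu(\mathbf k)\frac{y^{\mathbf k}}{\mathbf k!}.\tag{4.1}$$

**Lemma 4.1.** *Let $\nu^+\in\mathcal P_d$ be obtained from $\nu$ by adding a box of content $c$. If $h$ is convex on $\Omega_n$ and $h\le g$ on $\Lambda_n$, then*
$$A_{\nu^+}(\mathbf k)\ge h(c)A_\nu(\mathbf k).$$
*If $h$ is concave on $\Omega_n$ and $h\ge g$ on $\Lambda_n$, the inequality is reversed.*

*Proof.* Draw the chain $(\kappa^t)$ from $\nu$. We construct a second chain $(\lambda^t)$, with $\lambda^d=\nu^+$, in which $\lambda^t$ is $\kappa^t$ with one extra box. If the extra box at level $t-1$ is in row $r$, we put the extra box at level $t$ in row $i$ with probability $\rho_i^r(\kappa^{t-1},\kappa^t)$.

The choices up to level $t-1$ do not involve $\kappa^t$. Given both chains up to that level, $\kappa^t$ is therefore still $\kappa^{t-1}$ plus a random strip of size $k_t$. By (3.12), $\lambda^t$ is then $\lambda^{t-1}$ plus a random strip of size $k_t$. Hence $\mathbb E\,g_{\lambda^n}=A_{\nu^+}(\mathbf k)$.

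Let $c_t$ be the content of $\lambda^t/\kappa^t$. Conditionally on the whole chain $(\kappa^t)$, the sequence $c=c_d,c_{d+1},\ldots,c_n$ is a martingale, by (3.11). In the convex case, Jensen's inequality gives
$$A_{\nu^+}(\mathbf k)=\mathbb E\big[g_{\kappa^n}\,g(c_n)\big]\ge\mathbb E\big[g_{\kappa^n}\,h(c_n)\big]\ge h(c)\,\mathbb E\,g_{\kappa^n}.$$
The concave case is the same. ∎

When $g$ is positive, we rewrite (4.1) as
$$F(X\oplus Y)=\sum_{\nu\in\mathcal P_d}g_\nu D_\nu(X)\,F_\nu(Y),\qquad F_\nu(Y)\equiv\sum_{\mathbf k}\frac{A_\nu(\mathbf k)}{g_\nu}\frac{y^{\mathbf k}}{\mathbf k!}.\tag{4.2}$$

**Theorem 4.2.** *Let $p\le q+1$ and $1\le d<n$, and let the term ratio $g$ be positive and convex on $\Omega_n$. Then:*

1. *$F_\nu\ll F_{\nu'}$ whenever $\nu\subseteq\nu'$ in $\mathcal P_d$;*
2. *$F_\emptyset=F$, and for the rectangles $(L^d)=(L,\ldots,L)$ we have $F_{(L^d)}\to F^{[d]}$ coefficientwise as $L\to\infty$;*
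3. *the inequalities (1.2) and (1.3) hold.*

*If $g$ is positive and concave on $\Omega_n$, the same is true with all inequalities reversed.*

*Proof.* Part 1 is Lemma 4.1 with $h=g$. Putting $X=0$ in (4.2) gives $F_\emptyset=F$.

For the limit, fix $\mathbf k$ and let $L\ge|\mathbf k|$. Two consecutive partitions in a chain that starts from $(L^d)$ have the form
$$\mu=(L+\sigma_1,\ldots,L+\sigma_d,\tau_1,\tau_2,\ldots),\qquad \kappa=(L+\hat\sigma_1,\ldots,L+\hat\sigma_d,\hat\tau_1,\hat\tau_2,\ldots).$$
They interlace if and only if $\hat\sigma/\sigma$ and $\hat\tau/\tau$ are horizontal strips. Thus the chains form a finite set that does not depend on $L$.

Split the factors of (3.4) into three groups.

- Those with $i,j>d$ multiply to $w(\tau,\hat\tau)$.
- Those with $i,j\le d$ multiply to a number $\omega(\sigma,\hat\sigma)$ that does not depend on $L$.
- The others pair off into ratios that tend to $1$, except for one Pochhammer symbol in the denominator for each $i\le d$. That symbol is asymptotic to $L^{\delta_i}$.

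Each box of $\hat\sigma/\sigma$ contributes a factor $(s+o(1))L$ to $g_{\kappa/\mu}$. With $\tilde g(z)=g(z-d\theta)$, we obtain
$$w(\mu,\kappa)\,g_{\kappa/\mu}\longrightarrow s^{|\hat\sigma/\sigma|}\,\omega(\sigma,\hat\sigma)\cdot w(\tau,\hat\tau)\,\tilde g_{\hat\tau/\tau}.$$
Summing over the chains gives
$$F_{(L^d)}(Y)\longrightarrow\Theta(sY)\sum_\tau\tilde g_\tau D_\tau(Y),$$
where $\Theta$ is a power series that does not depend on $g$.

To find $\Theta$, take $g(z)=a+z$ with $a>(n-1)\theta$. This $g$ is both convex and concave, so $F_\nu(Y)=F(Y)=\det(I-Y)^{-a}$ for all $\nu$. The sum over $\tau$ is $\det(I-Y)^{d\theta-a}$. Hence $\Theta(Y)=\det(I-Y)^{-d\theta}$, which proves part 2.

Every $\nu\in\mathcal P_d$ lies in $(L^d)$ for large $L$, so $F\ll F_\nu\ll F^{[d]}$. Since $g_\nu D_\nu$ has nonnegative coefficients, (4.2) gives (1.2). Splitting off one eigenvalue at a time gives (1.3). The concave case is the same. ∎

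By part 2, the factors $F(Y)$ and $F^{[d]}(Y)$ are the best bounds on $F_\nu(Y)$ that are uniform in $\nu$. The two products in (1.3) merge as $\alpha\to\infty$, so $\det f(X)$ is the best bound that does not depend on $\alpha$.

### 4.2. The General Case

To pass from a block diagonal matrix to a full one, we need to know how $F$ responds to majorization.

**Theorem 4.3.** *Let $n\ge2$, and let $G=\sum_{\lambda\vdash k+1}\gamma_\lambda D_\lambda(x_{1:n})$ have real coefficients. Suppose that $\gamma_{\kappa^{(i)}}\ge\gamma_{\kappa^{(j)}}$ whenever $\kappa\vdash k$, $i<j$, and $\kappa^{(i)},\kappa^{(j)}\in\mathcal P_n$. (This holds if $\gamma$ is nondecreasing in the dominance order.) Then the polynomial*
$$\frac1{x_n-x_{n-1}}\left(\frac{\partial G}{\partial x_n}-\frac{\partial G}{\partial x_{n-1}}\right)\tag{4.3}$$
*has nonnegative coefficients, and $G$ is Schur-convex on $[0,\infty)^n$.*

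*In particular, if $g$ is positive and nondecreasing (nonincreasing) on $\Omega_n$, every homogeneous part of $F$ is Schur-convex (Schur-concave) on $[0,\infty)^n$.*

*Proof.* Write $x=x_{n-1}$ and $y=x_n$. Expand $G$ by applying (3.2) twice, and differentiate. By (3.9),
$$\frac{\partial G}{\partial y}=\sum_{\nu\prec\mu\prec\kappa,\ \kappa\vdash k}D_\nu(x_{1:n-2})\,x^{|\mu/\nu|}y^{|\kappa/\mu|}\,M_\mu\sum_i\xi_i\,\gamma_{\kappa^{(i)}}.$$
For $\partial G/\partial x$, we apply (3.9) to the lower strip and then (3.12) to the upper one. The result is the same expression with $\tilde\xi_i$ in place of $\xi_i$.

Subtract the two and use (3.14). The polynomial $V_r$ does not depend on $\mu_r$, so we may sum by parts in $\mu_r$. This produces the factor $y-x$, and (4.3) equals
$$\sum_{\nu,\mu,\kappa,r}D_\nu(x_{1:n-2})\,x^{|\mu/\nu|}y^{|\kappa/\mu|-1}\,\phi_r(\mu)\sum_i\eta_i^r\,\gamma_{\kappa^{(i)}},$$
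where $\mu$ and $\mu^{(r)}$ are both intermediate.

Only partitions occur in the inner sum. Indeed, if $\kappa_{i-1}=\kappa_i$, then $\mu_{i-1}$ equals both. So $i-1\ne r$, and $\eta_i^r=0$. By (3.10) and the hypothesis on $\gamma$, the inner sum is nonnegative.

Since $G$ is symmetric, its Schur-convexity follows from the Schur–Ostrowski criterion [16, Ch. 3]. For the last claim, take $\gamma_\lambda=\pm g_\lambda$ and note that $g_{\kappa^{(i)}}=g_\kappa\,g(u_i)$, with $u_1>\cdots>u_n$. ∎

If $x$ is a probability vector, the numbers $C_\kappa^{(\alpha)}(x)$, $\kappa\vdash k$, form a probability distribution on partitions. Suppose that $x$ majorizes $x'$. By Theorem 4.3 and Strassen's theorem [22], the two random partitions can be coupled so that the first always dominates the second. This extends [19, Thm. 1.11] to all $\alpha>0$.

**Corollary 4.4.** *Let $p\le q+1$, and let $g$ be positive on $\Omega_n$. Let $X$ be an $n\times n$ positive semidefinite Hermitian matrix, with $\|X\|<1$ if $p=q+1$, and with diagonal blocks $X_{11}$, $X_{22}$.*

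1. *If $g$ is nondecreasing on $\Omega_n$, then $F\big(\frac{\operatorname{tr}X}nI\big)\le F(X)$. If $g$ is nonincreasing, the inequality is reversed. The same holds for every truncation by degree and for its remainder.*
2. *If $g$ is nondecreasing and convex on $\Omega_n$, then*
$$F(X)\ge F(X_{11})\,F(X_{22}).\tag{4.4}$$

*Proof.* The eigenvalues of $X$ majorize the constant vector with the same sum. They also majorize the eigenvalues of $X_{11}\oplus X_{22}$, which is the average of $X$ and a unitary conjugate of $X$. Apply Theorem 4.3, and then (1.2). ∎

For ${}_1F_0$, (4.4) is Fischer's inequality $\det(I-X)\le\det(I-X_{11})\det(I-X_{22})$. Iterating (4.4) down to blocks of size one gives the corresponding extension of Hadamard's inequality.

## 5. Error Analysis

Let ${}^mF$ be the truncation of (1.1) to $|\kappa|\le m$. Under the hypotheses of Theorem 4.2, and for $x_i\ge0$, the remainder $F-{}^mF$ lies between the remainders after total degree $m$ of the two products in (1.3). The terms of these products up to degree $m$ cost $O(nm^2)$ arithmetic operations. Thus the least $m$ that gives a prescribed absolute accuracy can be bracketed before any Jack function is computed.

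We now give a bound that uses the computed terms and needs no convexity of $g$. Let $p\le q+1$. The parameters may be complex, with $-b_j\notin\Lambda_n$, and the $x_i$ may be complex, not all zero.

Call $h$ a *majorant* if:

- $h$ is concave on $\Omega_n$ and $h\ge|g|$ on $\Lambda_n$;
- the sequence $h(j)/(j+1)$, $j=0,1,\ldots$, is positive and nonincreasing, with limit $s$.

A majorant always exists. Since $|g(z)|=sz+O(1)$ on $\Lambda_n$, we can take $h(z)=sz+h_0$ with $h_0\ge1$ large enough. Define
$$T_k=\sum_{\kappa\vdash k}|g_\kappa|\,D_\kappa(|x_1|,\ldots,|x_n|),\qquad \sum_{k\ge0}S_kt^k=\prod_{i=1}^n\sum_{j\ge0}h_{(j)}\frac{(t|x_i|)^j}{j!},\qquad R_k=\frac{S_{k+1}}{S_k},$$
where $h_{(j)}=h(0)h(1)\cdots h(j-1)$.

**Theorem 5.1.** *For any majorant, the sequence $R_k$ is nonincreasing with limit $s\max_i|x_i|$, and $T_{k+1}\le R_kT_k$ for all $k$. If $R_m<1$, then (1.1) converges absolutely and*
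$$|F(X)-{}^mF(X)|\le T_m\,\frac{R_m}{1-R_m}.\tag{5.1}$$

*Proof.* We may discard the zero eigenvalues. The coefficients of each factor in the product are log-concave, and hence so is their convolution $S_k$. Therefore $R_k$ decreases to the reciprocal of the radius of convergence of the product, which is $s\max_i|x_i|$.

Write $\sum_\kappa|g_\kappa|D_\kappa(x)=\sum_{\mathbf k}A(\mathbf k)x^{\mathbf k}/\mathbf k!$. Apply Lemma 4.1 to $|g|$, with $d=1$ and $\nu=(k_1)$. Since $A$ is symmetric, we get
$$A(\mathbf k+e_i)\le h(k_i)A(\mathbf k),\qquad 1\le i\le n.$$
Thus $B(\mathbf k)=A(\mathbf k)/\prod_ih_{(k_i)}$ is nonincreasing in each coordinate.

Fix a small $t>0$. Let $K_1,\ldots,K_n$ be independent, with $\mathbb P(K_i=j)$ proportional to $h_{(j)}(t|x_i|)^j/j!$. Then
$$T_k/S_k=\mathbb E\big[B(K_1,\ldots,K_n)\mid K_1+\cdots+K_n=k\big].$$
Efron's theorem [6] concerns independent integer random variables with log-concave distributions. It states that the conditional expectation of a coordinatewise nonincreasing function of them, given their sum, is nonincreasing in the sum. Hence $T_{k+1}/S_{k+1}\le T_k/S_k$.

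Finally, $D_\kappa$ has nonnegative coefficients. So the left side of (5.1) is at most $\sum_{k>m}T_k\le T_m\sum_{j\ge1}R_m^j$. ∎

**Algorithm 5.2 (Stopping Criterion).** Given a majorant and a tolerance $\varepsilon>0$, the following returns $F(X)$ with error at most $\varepsilon$ in exact arithmetic. It terminates whenever $s\max_i|x_i|<1$.

```
sum = 0
for m = 0, 1, 2, ...
    add the terms of (1.1) with |κ| = m to sum
    compute T_m and R_m
    if (R_m < 1) and (T_m R_m / (1 - R_m) <= ε) then return sum
endfor
```

If $g$ is positive and $x_i\ge0$, then $T_m$ is the quantity just added to the sum. The test then costs only $O(nm^2)$ operations in total. In general it needs one more evaluation of the Jack functions, at $|x_1|,\ldots,|x_n|$.

The series converges most slowly when $p=q+1$. In that case the test loses nothing asymptotically for positive data.

**Proposition 5.3.** *Let $p=q+1$, let $g$ be positive on $\Omega_n$, and let $0\le x_i<1$, not all zero. For any majorant, the ratio of the two sides of (5.1) tends to $1$ as $m\to\infty$.*

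*Proof.* Let $x_*=\max_ix_i$. Since $T_{k+1}/T_k\le R_k\to x_*$, it suffices to show that $\liminf T_{k+1}/T_k\ge x_*$.

There are constants $c_0,c_1>0$ with $\max(z-c_1,c_0)\le g(z)\le z+c_1$ on $\Omega_n$. By Lemma 4.1,
$$\max(k_i-c_1,c_0)\le A(\mathbf k+e_i)/A(\mathbf k)\le k_i+c_1.$$
Hence $A(\mathbf k)/\mathbf k!$ is bounded above and below by fixed powers of $|\mathbf k|+2$.

Give the $\mathbf k$ with $|\mathbf k|=k$ the probabilities $A(\mathbf k)x^{\mathbf k}/(\mathbf k!\,T_k)$. For each $\delta>0$, the event $\sum_{i:\,x_i<x_*}k_i>\delta k$ then has exponentially small probability. By Euler's identity for homogeneous polynomials,
$$(k+1)\frac{T_{k+1}}{T_k}=\mathbb E\sum_ix_i\frac{A(\mathbf k+e_i)}{A(\mathbf k)}\ge\mathbb E\sum_ix_i(k_i-c_1)=(x_*-o(1))\,k.\qquad∎$$

## 6. Examples

In this section $n\ge2$, and all parameters exceed $(n-1)\theta$.

### 6.1. The Classical Functions

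The term ratio of ${}_0F_q$ is a product of positive, decreasing, convex functions. The term ratios of ${}_1F_1(a;b)$ and ${}_2F_1(a_1,a_2;b)$ are
$$1+\frac{a-b}{b+z}\qquad\text{and}\qquad z+a_1+a_2-b+\frac{(b-a_1)(b-a_2)}{b+z}.$$
Theorems 4.2 and 4.3 therefore give the following table.

| Function | Condition | Comparison | On $x_i\ge0$ |
|---|---|---|---|
| ${}_0F_q$ | none | $\det f\ll F$ | Schur-concave |
| ${}_1F_1$ | $a\ge b$ | $\det f\ll F$ | Schur-concave |
| ${}_1F_1$ | $a\le b$ | $F\ll\det f$ | Schur-convex |
| ${}_2F_1$ | $a_1,a_2\le b$ | $\det f\ll F$ | Schur-convex; (4.4) holds |
| ${}_2F_1$ | $a_1\le b\le a_2$ | $F\ll\det f$ | Schur-convex |
| ${}_2F_1$ | $b\le a_1,a_2$ | $\det f\ll F$ | no general claim |

By (3.4), the coefficient of $x_1^kx_2$ in $F(X)-\det f(X)$ is
$$\frac{g_{(k)}}{k!}\left(\frac{\theta g(k)+k\,g(-\theta)}{k+\theta}-g(0)\right).\tag{6.1}$$
If it vanishes for all $k$, the rational function $g$ is affine. So $F(X)=\det f(X)$ holds identically only for ${}_0F_0$ and ${}_1F_0$, after equal parameters are cancelled.

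Formula (6.1) also shows that some hypothesis on the shape of $g$ is needed. For ${}_2F_2^{(1)}(2,2;20,20;X)$ with $n=2$, it is positive at $k=1$ and negative for large $k$.

### 6.2. Random Matrix Statistics

Consider a real $n\times n$ Wishart matrix with $l\ge n$ degrees of freedom and covariance $\Sigma$. Put $X=\frac t2\Sigma^{-1}$, $a=\frac{n+1}2$ and $b=\frac{n+l+1}2$. With $\Gamma_n$ the multivariate Gamma function, we have [14], [18, §9.7]
$$\mathbb P(\lambda_{\max}<t)=\frac{\Gamma_n(a)}{\Gamma_n(b)}\,(\det X)^{l/2}e^{-\operatorname{tr}X}\,{}_1F_1^{(2)}(a;b;X).$$
The term ratio is concave, so for every $\Sigma$,
$$\prod_{i=1}^n{}_1F_1\big(a-\tfrac{i-1}2;\,b-\tfrac{i-1}2;\,x_i\big)\ \le\ {}_1F_1^{(2)}(a;b;X)\ \le\ \prod_{i=1}^n{}_1F_1(a;b;x_i).$$
Since $a\ge1$, the term ratio is itself a majorant, and Algorithm 5.2 applies with $h=g$.

If $(l-n-1)/2$ is a positive integer, then [18, §9.7]
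$$\mathbb P(\lambda_{\min}>t)=e^{-\operatorname{tr}X}\sum_{\kappa_1\le(l-n-1)/2}D_\kappa(X).$$
By Theorem 4.3, this probability is Schur-concave in the eigenvalues of $\Sigma^{-1}$.

Finally, for a Haar orthogonal $n\times n$ matrix $O$ we have [18, §7.4]
$$\mathbb E\,e^{\sum_it_iO_{ii}}={}_0F_1^{(2)}\big(\tfrac n2;\operatorname{diag}(t_i^2/4)\big).$$
Because (1.2) holds coefficientwise, all even moments of the diagonal entries satisfy
$$\mathbb E\prod_{i=1}^nO_{ii}^{2k_i}\ \ge\ \mathbb E\prod_{i\le d}O_{ii}^{2k_i}\cdot\mathbb E\prod_{i>d}O_{ii}^{2k_i}.$$

## 7. Conclusions and Open Problems

When the term ratio is positive on $\Omega_n$, its shape controls the hypergeometric function of a matrix argument in two ways, for every $\alpha>0$. Convexity or concavity gives the comparison with $\det f(X)$, and monotonicity gives the response to majorization.

Several questions remain.

- The coefficient (6.1) is monotone in $\alpha$ when $g$ is convex or concave. We do not know whether the same is true of all the coefficients of ${}_0F_1$, ${}_1F_1$ and ${}_2F_1$. If so, the zonal case would lie between $\det f(X)$ and the determinantal formula for $\alpha=1$.
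- For $p<q$, a concave majorant cannot follow the decay of $g$, so (5.1) is valid but pessimistic. An asymptotically exact test in that range is still missing.
- We have not treated the hypergeometric function of two matrix arguments.
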